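\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\stmt}[2]{\medskip\noindent\textbf{#1:} {\itshape #2}\par\medskip}
\newcommand{\pf}{\noindent\textbf{Proof:}\ }
\newcommand{\epf}{\hfill$\Box$\par\medskip}

\title{\LARGE \bf Blocking Observability at All Locations at Once in Generically Weighted Undirected Integrator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observability-blocking feedback is studied for $N$-th order integrator networks on $n$ nodes when the operator does not know which nodes the adversary measures. The graph is undirected and connected, and its edge weights are generic. It is shown that at most $\lceil 3m/\varepsilon\rceil$ suitably placed actuation nodes and one static gain limit \emph{every} set of $m$ nodes to observing $\varepsilon Nn+2mN$ of the $Nn$ state dimensions, whatever the size and topology of the network. For single and double integrators, the closed loop still reaches consensus. The underlying design is optimal on each graph, up to constant factors in the number of actuators and in the observed dimension, even among dynamic and time-varying linear controllers. On $(q+1)$-connected graphs, the largest fraction of the state that $q\ge m$ actuators can hide is $1-m/q+O(m/n)$. Finally, a static gain that maintains every eigenvalue exactly can hide a fixed fraction only if the number of actuators is at least proportional to the size of a balanced cutset. In large networks of bounded degree, any fixed tolerance on the eigenvalues removes this requirement.
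\end{abstract}

\section{Introduction}

An adversary who records the signals at a few nodes of a dynamical network can often reconstruct the state of the whole network. Observability-blocking control seeks to prevent this by feedback at a small number of actuation nodes. Al Maruf and Roy \cite{maruf} showed that $m+2$ actuators can hide a mode of a synchronization network from $m$ given nodes without moving any eigenvalue, and that fewer suffice when a small cutset lies between the actuators and the adversary. Tran and Al Maruf \cite{tran} obtained the same counts for double-integrator networks (DIN) and higher order integrator networks. Later studies treat inter-area modes of power networks \cite{anguluri}, designs with partial state measurements \cite{moreno}, and privacy of the topology \cite{li}.

These designs are computed for a known measurement matrix, although an operator will seldom know where an eavesdropper is. Also, the guarantee in \cite{maruf,tran,moreno} concerns one mode or one conjugate pair, so the adversary may still learn almost the entire state. Other approaches obtain privacy by withholding a set of nodes from measurement \cite{zhang} or by designing the communication network itself \cite{pequito}.

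We therefore ask how much of the state of a given network can be hidden by $q$ actuators from an adversary who chooses $m$ nodes \emph{after} seeing the controller. The adversary may even choose the actuation nodes. For connected undirected graphs with generic weights, our contributions are the following:

1) On every such graph, $q$ suitably placed actuators limit every set of $m$ nodes to a fraction $3m/(q+1)+2m/n$ of the state (Theorem 2). Thus, a number of actuators proportional to $m$ hides most of a large network from all locations at once.

2) Up to constant factors in the actuator count and the observed dimension, the optimum on each graph is determined by one parameter: the largest size of $q$ disjoint connected subgraphs (Theorems 2 and 3). On $(q+1)$-connected graphs with $m\le q$, the optimal observed fraction is $m/q+O(m/n)$, wherever the actuators are (Theorem 4). Both lower bounds hold for all linear control laws.

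3) Maintaining the eigenvalues exactly, as in \cite{maruf,tran}, is costly when the location is unknown (Theorem 5). Hiding a fixed fraction of the state by a static gain then takes $\Theta(\sqrt n)$ actuators on a square grid and $\Theta(n)$ on a bounded-degree expander. With any fixed tolerance on the eigenvalues, a bounded number suffices on both.

The design rests on the classical fact that an eigenvalue of high geometric multiplicity cannot be fully observed from a few outputs (see \cite{yuan} for its dual in networks). We create such eigenvalues with Rosenbrock's theorem \cite{rosenbrock}, and we use the graph decompositions of \cite{casel,gyori,lovasz}. Bounding a controllability index through a spanning forest is an idea from structured systems \cite{sundaram}, as is the link between generic ranks and disjoint paths \cite{woude}. We prove the versions needed for symmetric Laplacian weights.

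Section II states the problem, and Section III develops the designs and the lower bounds. Section IV gives an example, and Section V concludes.

\section{Problem Formulation}

Let $\cG=(\cV,\mathcal{E})$ be a connected simple undirected graph with $n\ge2$ nodes. Each edge $e$ has positive weights $w_e^0,\dots,w_e^{N-1}$, which define symmetric Laplacians $\bL_0,\dots,\bL_{N-1}$. Node $v$ carries a scalar signal $s_v$. With $D=d/dt$, the $N$-th order integrator network of \cite{tran} is
\begin{equation}\label{eq:model}
\bP(D)\bs=\hat{\bB}\bu,\qquad \bP(z)=z^N\mathbf{I}+\sum_{j=0}^{N-1}z^j\bL_j .
\end{equation}
The columns of $\hat\bB$ are the indicator vectors of a set $R$ of $q\ge1$ \emph{actuation nodes}. The case $N=2$ is the DIN. In terms of $\bx=(\bs,D\bs,\dots,D^{N-1}\bs)\in\mathbb{R}^{Nn}$, we have $\dot\bx=\bA\bx+\bB\bu$, where $\bA$ is the block companion matrix of $\bP$. Its spectral radius is denoted by $\rho$.

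Our designs are static gains $\bu=\bF\bx$. For lower bounds we allow any \emph{linear control law}, meaning any rule under which the continuous signal $\bu(\cdot)$ depends linearly on $\bx(0)$. This includes time-varying gains and dynamic controllers started from rest.

Given a control law and $S\subseteq\cV$, let $r(S)$ be the rank of the linear map $\bx(0)\mapsto(s_v(t))_{v\in S,\,t\ge0}$. These signals determine all $N$ states of each node of $S$. For a static gain, $r(S)$ is the rank of the closed-loop observability matrix. We wish to minimize the \emph{leakage}
\begin{equation}
\ell_m=\max_{|S|=m}r(S).
\end{equation}
Every $m$-node adversary faces an unobservable subspace of dimension at least $Nn-\ell_m$. For instance, if $\bx(0)$ is standard Gaussian, then every such adversary estimates it with mean squared error at least $Nn-\ell_m$.

We use three elementary facts.

(F1) $\ell_1\le\ell_m\le m\ell_1$.

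(F2) If a nonzero polynomial $\psi$ satisfies $\psi(D)s_v=0$ on all closed-loop trajectories, then $r(\{v\})\le\deg\psi$.

(F3) If $|T|\ge m$, then $\ell_m\ge m\,r(T)/|T|$.

For (F1) and (F3), note that $r(S)$ is the dimension of a sum of spaces of linear functionals, one space for each node of $S$. If the nodes of $T$ are added greedily, the increments of $r$ are nonincreasing, which gives (F3).

Let $\cZ$ be the $N$-dimensional subspace on which all nodes have the same state. It is $\bA$-invariant, and $\bA^N\cZ=0$. A gain \emph{keeps the consensus motions} if $\bF\cZ=0$. The closed loop \emph{reaches consensus} if, in addition, its other $N(n-1)$ eigenvalues have negative real parts.

A node set is called connected if it induces a connected subgraph. We write $\partial W$ for the set of nodes outside $W$ with a neighbor in $W$. The submatrix of $\bP$ with rows $W$ and columns $W'$ is $\bP[W,W']$, and $\bP_W=\bP[W,W]$. The \emph{grounded subnetwork} on $W$ is the system defined by $\bP_W$.

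A statement holds for \emph{generic weights} if it holds outside the zero set of a nonzero polynomial in the weights $w$, and hence for almost all positive weights. For given $\cG$ and $N$ we use finitely many such statements, about $\cG$ and its connected induced subgraphs, so they hold simultaneously.

\section{Main Results}

We begin with a design for networks that are divided into small connected regions with one actuator each. Cutsets then extend it to arbitrary graphs. After that we prove lower bounds, first for all linear control laws and then for gains that maintain the eigenvalues.

\subsection{General Design from a Connected Partition}

The first lemma collects the generic properties of the model.

\stmt{Lemma 1}{The following hold for generic weights.

(a) $\det\bP(z)=z^N\chi(z)$, where $\chi$ has $N(n-1)$ distinct nonzero roots. A minor of $\bP$ of order less than $n$ vanishes at none of these roots, unless it is the zero polynomial in $(z,w)$.

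(b) Let $W\subseteq\cV$ be partitioned into connected sets of at most $k$ nodes, and let $Q$ contain one node of each. The grounded subnetwork on $W$ is controllable from inputs at $Q$ and observable from $(s_v)_{v\in Q}$. Its controllability and observability indices are at most $Nk$.}

\pf
(a) Put $y_e=\sum_jw_e^jz^j$. Replacing each variable $w_e^0$ by $y_e$ is an invertible polynomial change of variables in $\mathbb{R}[z,w]$. The matrix-forest theorem \cite{chaiken} gives $\det\bP=z^N\chi$ with
\begin{equation}\label{eq:forest}
\chi=\sum_{\Phi}z^{N(c(\Phi)-1)}\,\gamma(\Phi)\prod_{e\in\Phi}y_e .
\end{equation}
Here $\Phi$ ranges over the spanning forests of $\cG$, $c(\Phi)$ is the number of components, and $\gamma(\Phi)$ is the product of their sizes.

We claim that $\chi$ is irreducible. Suppose $\chi=fg$. Since $\chi$ has degree one in each $y_e$, each $y_e$ occurs in exactly one factor. If both factors contain such variables, connectivity gives adjacent edges $e,e'$ with $y_e$ in $f$ and $y_{e'}$ in $g$. Setting the other edge variables to zero leaves
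\[
z^{N(n-3)}\big(z^{2N}+2z^Ny_e+2z^Ny_{e'}+3y_ey_{e'}\big).
\]
This is not of the form $(f_0+f_1y_e)(g_0+g_1y_{e'})$, because $1\cdot3\ne2\cdot2$. So one factor depends on $z$ alone. It divides the coefficient of a spanning-tree monomial, which is the constant $n$. This proves the claim.

The polynomial $\chi$ is monic in $z$ of degree $N(n-1)$, and by Gauss's lemma it is irreducible over $\mathbb{R}(w)$. Hence its discriminant is a nonzero polynomial in $w$, and so is its resultant with any polynomial that it does not divide. Also $\chi(0)=n\tau_0>0$, where $\tau_0$ is the weighted number of spanning trees for $\bL_0$.

A minor of order less than $n$ has degree less than $N(n-1)$ in $z$, unless it is principal of order $n-1$. In that case it is monic of degree $N(n-1)$ and equals $\tau_0\ne n\tau_0$ at $z=0$. Thus $\chi$ divides no nonzero minor of order less than $n$, and (a) follows.

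(b) First let $W=\cV$ and $Q=\{v\}$. By (a) and $\tau_0>0$, the matrix $\bP_{\cV\setminus\{v\}}(\mu)$ is nonsingular at every eigenvalue $\mu$ of $\bA$. So no nonzero left or right null vector of $\bP(\mu)$ vanishes at $v$. The Popov--Belevitch--Hautus (PBH) test gives controllability and observability. Both also hold for a network of one node.

In general, each assertion says that some maximal minor of a controllability or observability matrix with $Nk$ blocks is nonzero. These minors are polynomials in $w$, so it suffices to exhibit one real choice of weights. Choose generic weights within each part and zero weights elsewhere. The system splits into controllable and observable networks of dimension at most $Nk$, and the Cayley--Hamilton theorem completes the proof.
\epf

We next recall Rosenbrock's theorem \cite{rosenbrock}. Let a real controllable pair of dimension $d$ with $q$ inputs have controllability indices $\kappa_1\ge\dots\ge\kappa_q\ge0$. Let $\psi_1,\dots,\psi_q$ be real monic polynomials with $\psi_{i+1}\mid\psi_i$ and
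\begin{equation}\label{eq:ros}
\sum_{i\le l}\deg\psi_i\ge\sum_{i\le l}\kappa_i,\qquad l=1,\dots,q,
\end{equation}
with equality at $l=q$. Then a real state feedback makes the nonconstant $\psi_i$ the nonconstant invariant polynomials of the closed loop. In particular, $\psi_1$ is its minimal polynomial.

\stmt{Lemma 2}{Consider a real controllable pair of dimension $d$ with controllability index at most $K$. Let $\Omega_1,\dots,\Omega_c$ be disjoint open discs, and let $n_1,\dots,n_c$ be positive integers with sum $d$. Assume that the family $\{(\Omega_j,n_j)\}$ is invariant under conjugation. Then some real feedback places $n_j$ eigenvalues in each $\Omega_j$ and yields a minimal polynomial of degree at most $K+c-1$.}

\pf
We may assume $K\le d$. List $a_j=\lceil n_jK/d\rceil\le n_j$ distinct points in $\Omega_j$, using real points in self-conjugate discs and conjugate lists in conjugate discs. Let the roots of $\psi_i$ be the first
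\[
\min\{a_j,\ \max\{0,\,n_j-(i-1)a_j\}\}
\]
points of the $j$-th list, for all $j$. The $\psi_i$ are real, $\psi_{i+1}\mid\psi_i$, and
\[
\sum_{i\le l}\deg\psi_i=\sum_j\min\{la_j,n_j\}\ge\min\{lK,d\}\ge\sum_{i\le l}\kappa_i .
\]
At $l=q$ the right side is $d$ and the left side is at most $d$. Hence (\ref{eq:ros}) holds, and $\psi_1\cdots\psi_q$ has $n_j$ roots in $\Omega_j$. Finally, $\deg\psi_1=\sum_ja_j<K+c$.
\epf

\stmt{Theorem 1}{Consider the model (\ref{eq:model}) with generic weights. Assume that $\cV$ is partitioned into connected sets of at most $k$ nodes, each containing an actuation node.

(a) There is a gain for which the closed loop reaches consensus and $\ell_m\le mN(k+1)$ for all $m$.

(b) For every $\delta>0$, there is a gain that keeps the consensus motions and satisfies
\[
\ell_m\le mN(k+1)+m(3/\delta+2)^2\quad\text{for all }m.
\]
Under a suitable matching of open-loop and closed-loop eigenvalues, it moves each eigenvalue by at most $\delta\rho$, and those in the open left half plane remain there.}

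\pf
By Lemma 1(b), the pair induced by $(\bA,\bB)$ on $\mathbb{R}^{Nn}/\cZ$ has controllability index at most $Nk$. Its eigenvalues are the roots of $\chi$. A feedback for this pair defines a gain $\bF$ with $\bF\cZ=0$. If $\psi$ is the closed-loop minimal polynomial on the quotient, then $z^N\psi(z)$ annihilates $\bA+\bB\bF$. By (F1) and (F2),
\[
\ell_m\le m(N+\deg\psi).
\]
For (a), apply Lemma 2 with one disc in the open left half plane.

For (b), tile the plane by squares of diameter $\delta\rho$, so that the imaginary axis runs along edges and the real axis bisects a row. Assign each vertical edge to the square on its right and each horizontal edge to the square nearer the real axis. This partition is invariant under conjugation. At most $(3/\delta+2)^2$ squares contain roots of $\chi$. Apply Lemma 2 to their inscribed discs, with $n_j$ the number of roots in the $j$-th square. Every eigenvalue then stays in its square.
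\epf

The same proof works with a larger $\bA$-invariant subspace in place of $\cZ$. Any self-conjugate set of $j$ nonzero eigenvalues, such as the slowest ones, can therefore be maintained together with its eigenvectors. This adds at most $mj$ to the bounds.

\subsection{Sparse Design for Arbitrary Graphs Using Cutsets}

Some graphs, such as a star, have no partition into a few small connected sets. In such graphs a small cutset separates the troublesome nodes into small pieces, and we can actuate the cutset instead. The precise statement is the balanced crown decomposition of Casel, Friedrich, Issac, Niklanovits and Zeif \cite[Definition 6 and Theorem 7]{casel}, which we quote for unit node weights.

\stmt{Lemma 3 (\cite{casel})}{For every integer $2\le\lambda\le n$, one can compute in polynomial time a partition $\cV=H\cup C\cup W$, with possibly empty classes, such that:

1) no edge joins $C$ to $W$;

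2) each component of $C$ has fewer than $\lambda$ nodes and is assigned to an adjacent node of $H$;

3) each node of $H$, together with its assigned components, comprises at least $\lambda$ nodes;

4) $W$ is partitioned into connected parts with between $\lambda$ and $3\lambda-3$ nodes.}

For $1\le t\le n$, let $b_t$ be the largest integer $b$ such that $\cG$ contains $t$ disjoint connected sets of at least $b$ nodes each. Clearly $1\le b_t\le n/t$. The following is our main design result.

\stmt{Theorem 2}{Consider the model (\ref{eq:model}) with generic weights. Let $1\le q<n$ and $b=b_{q+1}\le n/(q+1)$. There is a set of $q$ actuation nodes, computable from $\cG$ in polynomial time, for which (a) and (b) hold.

(a) Some gain keeps the consensus motions and satisfies
\begin{equation}\label{eq:upper}
\ell_m\le mN(3b+2)\quad\text{for all }m .
\end{equation}
The closed loop reaches consensus if $N\le2$. It does so for any $N$ if all grounded subnetworks on proper subsets of $\cV$ are asymptotically stable.

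(b) If $N=1$, then for every $\delta>0$ some gain achieves consensus, moves each eigenvalue by at most $\delta\rho$, and satisfies $\ell_m\le m(3b+1)+(m+q)\lceil1/\delta\rceil$ for all $m$.

(c) For any $N$, if $\cG$ has maximum degree $\Delta$, then the conclusions of Theorem 1 hold with $k=3b$ for a set of at most $\Delta q$ actuation nodes.}

\pf
Apply Lemma 3 for $\lambda=2,3,\dots$ until $|H|+p\le q$, where $p$ is the number of parts of $W$. Each decomposition exhibits $|H|+p$ disjoint connected sets of at least $\lambda$ nodes, so we stop at some $\lambda\le b+1$. The parts of $W$ then have at most $3b$ nodes, and the components of $C$ have at most $b$. Actuate $H$ and one node of each part of $W$. Any remaining actuators receive zero gain.

(a) If $H=\emptyset$, then $C=\emptyset$ and Theorem 1(a) applies. Otherwise fix $h\in H$ and put $\be=\bs-s_h\mathbf{1}$. At an actuation node $v$, feedback can make $D^Ns_v$ any linear function of $\bx$. We impose
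\begin{equation}\label{eq:hubs}
D^Ns_h=0,\qquad (D+1)^Ne_v=0\quad(v\in H\setminus\{h\}).
\end{equation}
Since $\bP(z)\mathbf{1}=z^N\mathbf{1}$, we have $\bP(D)\be=\hat\bB\bu$. For $W$ and for each component $C'$ of $C$, this reads
\begin{align}
\bP_W(D)\be_W&=-\bP[W,H](D)\be_H+(\hat\bB\bu)_W,\label{eq:body}\\
\bP_{C'}(D)\be_{C'}&=-\bP[C',H](D)\be_H.\label{eq:crown}
\end{align}
By Lemmas 1(b) and 2, a feedback of the state of $\be_W$ gives the grounded subnetwork on $W$ a Hurwitz minimal polynomial $\psi$ of degree at most $3Nb$. All inputs depend only on $\be$ and its derivatives, so $\bF\cZ=0$.

The operator $(D+1)^N$ annihilates the terms in $\be_H$ in (\ref{eq:body}) and (\ref{eq:crown}). Therefore $s_v=e_v+s_h$ is annihilated by
\[
\begin{array}{ll}
z^N(z+1)^N, & v\in H,\\
z^N(z+1)^N\psi(z), & v\in W,\\
z^N(z+1)^N\det\bP_{C'}(z), & v\in C'.
\end{array}
\]
Each degree is at most $N(3b+2)$, so (F1) and (F2) give (\ref{eq:upper}).

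The dynamics of $\be$ are block triangular. They are stable whenever each $\det\bP_{C'}$ is Hurwitz. If $\bP_{C'}(\mu)\xi=0$ and $\|\xi\|=1$, then $\mu$ is a root of $\xi^*\bP_{C'}(z)\xi$. This polynomial has positive coefficients, because grounded Laplacians are positive definite. For $N\le2$ it is therefore Hurwitz.

(b) Here $\bA=-\bL_0$. Divide $[-\rho,0)$ into $c=\lceil1/\delta\rceil$ equal half-open intervals, and let $n_j$ be the number of eigenvalues of $\bA$ in the $j$-th one. We use Lemma 2 with the discs having these intervals as diameters, omitting empty ones. Its proof then produces real eigenvalues. If $H=\emptyset$, the argument of Theorem 1 gives $\ell_m\le m(3b+c)$ and maintains all the counts $n_j$.

Otherwise, repeat (a), but choose the feedback on $W$ to maintain the number of eigenvalues of its grounded subnetwork in each interval. This gives $\ell_m\le m(3b+c+1)$. The grounded subnetworks on $W$ and $C$ together form the principal submatrix of $\bA$ obtained by deleting $H$. By Cauchy interlacing, the closed loop has at least $n_j-|H|$ eigenvalues in the $j$-th interval.

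Select $\max\{0,n_j-|H|\}$ of these for each $j$, together with the eigenvalue $0$. As the spectrum is real, there is a real invariant subspace $\mathcal{U}\supseteq\cZ$ carrying exactly the selected eigenvalues. Its codimension is at most $cq$. The pair induced on $\mathbb{R}^n/\mathcal{U}$ is controllable. So an additional gain that vanishes on $\mathcal{U}$ can place the other eigenvalues and restore every count $n_j$. Trajectories starting in $\mathcal{U}$ are unchanged, so each $r(S)$ grows by at most $cq$.

(c) The set $C$ has at most $\Delta|H|$ components. Join each node of $H$ to one of its assigned components. Together with the parts of $W$, this partitions $\cV$ into at most $\Delta q$ connected sets of at most $3b$ nodes. Actuate one node in each.
\epf

\stmt{Corollary 1}{Let $0<\varepsilon\le1$. On every connected undirected graph with generic weights, at most $\lceil3m/\varepsilon\rceil$ actuation nodes suffice for $\ell_m\le\varepsilon Nn+2mN$. For $N\le2$, the closed loop also reaches consensus.}

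This is Theorem 2(a) with $q=\lceil3m/\varepsilon\rceil$. If that number is at least $n$, use (\ref{eq:hubs}) with $H=\cV$. The design is summarized in the appendix. We add two remarks.

1) Full state measurement can be avoided with an observer, as was done for a known adversary in \cite{moreno}. It is enough to measure the states of the actuation nodes and the total coupling term acting on each node of $H$. These signals implement (\ref{eq:hubs}) and determine the forcing in (\ref{eq:body}). By Lemma 1(b) and the dual of Lemma 2, system (\ref{eq:body}) has an observer whose error is annihilated by a Hurwitz polynomial of degree at most $3Nb$. If $H=\emptyset$, the same is true of (\ref{eq:model}). Feeding back the estimate multiplies the annihilators by this polynomial, so $\ell_m\le mN(6b+2)$.

2) Corollary 1 fails for strongly connected directed graphs. Take $N=1$ and nodes $h,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_p$, with $p>2q$. Use edges $h\to\alpha_i$ with distinct weights $w_i$, edges $\alpha_i\to\beta_j$ whose weight matrix $\mathbf{M}$ has no zero minor, and edges $\beta_j\to h$. Fix $q$ actuators and a static gain.

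On the unobservable subspace of $h$, each unactuated $\alpha_i$ decays as $e^{-w_it}$, and at least $p-q-\ell_1$ of these coordinates are not identically zero. For each such $i$, applying a suitable polynomial in $D$ to a trajectory in this subspace gives one whose $\alpha$-part is $e^{-w_it}\xi$ with $\xi\ne0$. The vector $\xi$ is supported on $\alpha_i$ and the actuators, so $\mathbf{M}\xi$ has at most $q$ zeros. The space of signals seen at a node is closed under $D$. Hence it contains $e^{-w_it}$ for at least $p-2q$ unactuated nodes $\beta_j$. Summing over the $\beta_j$ gives $p\ell_1\ge(p-q-\ell_1)(p-2q)$, that is, $\ell_1\ge p/2-q$.

\subsection{Lower Bounds for All Linear Control Laws}

We now show that the parameter $b_t$ in Theorem 2 is intrinsic to the problem.

\stmt{Theorem 3}{Consider the model (\ref{eq:model}) with generic weights, any $q$ actuation nodes, and any linear control law. If $\max\{q+1,m\}\le t\le n$, then
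\[
\ell_m\ge mN(1-q/t)\,b_t .
\]
Consequently, if $m\le2q\le n$, the least leakage $\ell_m^*(q)$ over all placements of $q$ actuators and all linear control laws satisfies
\begin{equation}\label{eq:both}
\tfrac12\,mN\,b_{2q}\ \le\ \ell_m^*(q)\ \le\ mN(3b_{q+1}+2).
\end{equation}}

\pf
Take $t$ disjoint connected sets of at least $b_t$ nodes, and select $t-q$ of them that avoid $R$. Let $T$ consist of $R$ and one node of each selected set, so that $|T|=t$.

Suppose that $s_v\equiv0$ for all $v\in T$. Each component of $\cG-R$ then evolves as its grounded subnetwork without input, whatever the control law. By Lemma 1(b), every component that meets $T$ has zero state. So $\bx(0)$ vanishes on all the selected sets, and $r(T)\ge N(t-q)b_t$. Now apply (F3). Taking $t=2q$ and using Theorem 2(a) gives (\ref{eq:both}).
\epf

By (\ref{eq:both}), the static design with $2q-1$ actuators leaks at most ten times as much as the best linear control law with $q$ actuators. When the graph has no small cutset, we can determine the optimum up to an additive term that does not depend on $n$.

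\stmt{Theorem 4}{Consider the model (\ref{eq:model}) with generic weights. Assume that $\cG$ is $(q+1)$-connected and $m\le q$. For every set of $q$ actuation nodes, every linear control law has
\[
\ell_m\ge mN(n/q-1),
\]
and some static gain achieves consensus with $\ell_m\le mN(n/q+2)$.}

\pf
The Gy\H{o}ri--Lov\'asz theorem \cite{gyori,lovasz} states that a $q$-connected graph can be partitioned into $q$ connected sets of any prescribed positive sizes summing to $n$, each containing one of $q$ prescribed distinct nodes. So Theorem 1(a) applies with $k=\lceil n/q\rceil$ and gives the upper bound.

For the lower bound, fix $a\in R$ and delete $R\setminus\{a\}$ from $\cG$. The remaining graph $\cG'$ is $2$-connected, and its node set $\cV'$ has $n-q+1$ elements. For $v\in\cV'$, put
\[
T_v=(R\setminus\{a\})\cup\{v\},\qquad
\varphi_v=\det\bP[\cV\setminus R,\ \cV\setminus T_v].
\]
We claim that, for generic weights, no two of the $\varphi_v$ have a common root.

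Use the variables $y_e$ of Lemma 1. Up to sign, $\varphi_v$ is a cofactor of $\bP_{\cV'}$. This matrix is the Laplacian of $\cG'$ with weights $y_e$, plus a diagonal matrix free of the edge variables of $\cG'$. By the matrix-tree theorem, the part of $\varphi_v$ of highest degree in these variables is $\pm\tau$, where $\tau$ is the spanning-tree polynomial of $\cG'$.

The polynomial $\tau$ is irreducible. Indeed, a factorization would split the edges into two nonempty classes, with all spanning trees having the same number of edges in the first class. But any two edges of a $2$-connected graph lie on a common cycle, so some two spanning trees differ by exchanging them. Comparing parts of highest degree now shows that $\varphi_v$ is irreducible in $\mathbb{R}[z,w]$.

Let $v\ne v'$, labeled so that $v'\ne a$. Keep only the weights on a path in $\cG'$ from $a$ to $v$ that avoids $v'$. Then $\varphi_{v'}$ becomes zero, since its row $v'$ vanishes. In contrast, $\varphi_v$ becomes, up to sign, a power of $z$ times the product of the $y_e$ on the path. Thus $\varphi_v$ and $\varphi_{v'}$ are irreducible and not proportional. By Gauss's lemma they are coprime over $\mathbb{R}(w)$, which proves the claim.

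Let $\mathcal{U}_v$ be the space of initial states for which $\bs$ vanishes identically on $T_v$. For such a trajectory, the unactuated rows of (\ref{eq:model}) give
\[
\bP[\cV\setminus R,\ \cV\setminus T_v](D)\,\bs_{\cV\setminus T_v}=0.
\]
Multiplying by the adjugate, with derivatives taken as distributions, yields $\varphi_v(D)\bs=0$. Solution spaces of pairwise coprime polynomials are linearly independent, and the map $\bx(0)\mapsto\bs(\cdot)$ is linear and injective. Therefore $\sum_{v\in\cV'}\dim\mathcal{U}_v\le Nn$.

Some $v$ then has $\dim\mathcal{U}_v\le Nn/(n-q+1)\le Nq$. For this $v$ we get $r(T_v)\ge N(n-q)$, and (F3) completes the proof.
\epf

\subsection{The Cost of Maintaining the Eigenvalues Exactly}

In \cite{maruf,tran}, a small cutset is a means of saving actuators. The next lemma is a converse: if the eigenvalues are maintained, then any family of modes is separated by a small cutset from the nodes that do not see it.

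Suppose that $\bA+\bB\bF$ has the same characteristic polynomial as $\bA$. For generic weights, each root $\mu$ of $\chi$ is a simple closed-loop eigenvalue. As observed in \cite{tran}, its eigenvector has the form $(\xi_\mu,\mu\xi_\mu,\dots,\mu^{N-1}\xi_\mu)$. Let $W_\mu\subseteq\cV$ be the support of $\xi_\mu$.

\stmt{Lemma 4}{Assume generic weights and a gain at $q$ actuation nodes that maintains all eigenvalues. Then every union $U$ of supports $W_\mu$ satisfies $|\partial U|\le q-1$.}

\pf
We may assume that $U$ and $Y=\cV\setminus U$ are nonempty. By Menger's theorem, for some $p$ there are $p$ disjoint paths from $R$ to $Y$ and a set $\cV_{cut}$ of $p$ nodes that meets every such path. We take each path to meet $R$ only at its first node and $Y$ only at its last. Paths of one node are allowed.

Let $\cV_1$ be the set of nodes reachable from $R\setminus\cV_{cut}$ in $\cG-\cV_{cut}$, and let $\cV_2=\cV\setminus(\cV_1\cup\cV_{cut})$. Then $\cV_1\subseteq U$, $\cV_2\cap R=\emptyset$, and no edge joins $\cV_1$ to $\cV_2$.

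Fix $\mu$ with $W_\mu\subseteq U$. Let $\mathcal{X}$ be the space of vectors $\xi$ for which $\bP(\mu)\xi$ vanishes outside $R$. It contains $\xi_\mu$ and has dimension at least $q$. Let $\mathcal{X}_{cut}$ and $\mathcal{X}_Y$ be its subspaces of vectors vanishing on $\cV_{cut}$ and on $Y$. For $\xi\in\mathcal{X}_{cut}$ we have $\bP_{\cV_2}(\mu)\xi_{\cV_2}=0$, so $\xi_{\cV_2}=0$ by Lemma 1(a). This step is the cutset argument of \cite{tran}. Hence
\begin{equation}\label{eq:incl}
\mathcal{X}_{cut}\subseteq\mathcal{X}_Y,\qquad\dim\mathcal{X}_{cut}\ge q-p .
\end{equation}

Let $T$ consist of the $p$ last nodes of the paths and the $q-p$ actuation nodes on no path. We claim that $\det\bP[\cV\setminus R,\cV\setminus T]$ is not the zero polynomial. Keep only the weights on the paths, and work over the field of rational functions. Suppose that $\xi_T=0$ and that $\bP\xi$ vanishes outside $R$. On a path $v_0,\dots,v_j$, the rows $v_j,\dots,v_1$ successively give $\xi_{v_{j-1}}=\dots=\xi_{v_0}=0$. A node $v$ on no path either lies in $T$ or satisfies $z^N\xi_v=0$. So $\xi=0$, as claimed.

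By Lemma 1(a), this minor is nonzero at $\mu$. A vector of $\mathcal{X}_Y$ is therefore determined by its entries at the $q-p$ actuation nodes on no path. Thus $\dim\mathcal{X}_Y\le q-p$, and (\ref{eq:incl}) gives $\mathcal{X}_Y=\mathcal{X}_{cut}$.

Since $0\ne\xi_\mu\in\mathcal{X}_Y$, we obtain $p\le q-1$ and $W_\mu\subseteq\cV_1$. This holds for every support in the union. So $U=\cV_1$ and $\partial U\subseteq\cV_{cut}$.
\epf

For $1\le k<n$, let $\sigma_k$ be the least number of nodes whose removal leaves only components of at most $k$ nodes.

\stmt{Theorem 5}{Consider the model (\ref{eq:model}) with generic weights, and let $1\le k<n$.

(a) If a static gain at $q$ actuation nodes maintains all eigenvalues and has $\ell_1\le N(k-1)$, then
\[
q\ \ge\ 1+\frac{k}{2n}\,\sigma_k .
\]

(b) If $\cG$ has maximum degree $\Delta$, then some gain with at most $(\Delta+1)\sigma_k$ actuation nodes maintains all eigenvalues, keeps the consensus motions, and has $\ell_m\le mN(2k+1)$ for all $m$.

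(c) Let $\cG$ be $q$-connected. If a static gain at $q$ actuation nodes maintains all eigenvalues, keeps the consensus motions, and has $\ell_m<Nn$, then $q>n\,(Nn)^{-1/m}$.}

\pf
(a) If $v\in W_\mu$, then $e^{\mu t}$ lies in the complex span of the signals seen at $v$. So each node lies in at most $N(k-1)$ supports.

Let $Y$ be any set of more than $k$ nodes. The eigenvectors for the roots of $\chi$ span a subspace of codimension $N$. Their restrictions to the $N|Y|$ states of $Y$ thus span at least $N(|Y|-1)$ dimensions, so at least that many supports meet $Y$. Since $\sum_\mu|W_\mu\cap Y|\le N(k-1)|Y|$, some support satisfies
\[
1\le|W_\mu\cap Y|\le\frac{(k-1)|Y|}{|Y|-1}\le k .
\]

Start from the empty set and repeatedly add such a support, with $Y$ the set of uncovered nodes. When at most $k$ nodes remain, add them all. We obtain a chain $\emptyset=U_0\subset\dots\subset U_j=\cV$ whose increments have at most $k$ nodes and whose intermediate members are unions of supports.

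Delete intermediate members for as long as all increments remain of size at most $k$. In the resulting chain, any two consecutive increments contain more than $k$ nodes in total, so $j-1\le2n/k$. Let $X=\partial U_1\cup\dots\cup\partial U_{j-1}$. An edge between different increments has its later endpoint in $X$, so each component of $\cG-X$ lies in one increment. By Lemma 4, $\sigma_k\le|X|\le2n(q-1)/k$.

(b) Let $X$ attain $\sigma_k$, and actuate $X\cup\partial X$. Cancel the coupling along every edge incident to $X$, as in the decoupled control strategy of \cite{pasq}. The network splits into isolated pieces: the single nodes of $X$ and the components of $\cG-X$. Each piece has at most $k$ nodes and contains an actuator. It is controllable by Lemma 1(b), applied to its own graph.

Give one node $h\in X$ no further input, so that $D^Ns_h=0$. On every other piece, $\be=\bs-s_h\mathbf{1}$ obeys the same equation as $\bs$. Merge pairs of these other pieces that have odd state dimension, until at most one odd dimension remains. The resulting groups have at most $2k$ nodes each, and their dimensions sum to $\deg\chi$.

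The polynomial $\chi$ is a product of real quadratics and at most one linear factor. So $\chi=\prod_i\chi_i$, with $\chi_i$ real and monic of degree equal to the dimension of the $i$-th group. Assign $\chi_i$ to that group by feedback of the state of $\be$. The closed-loop characteristic polynomial is $z^N\chi$, and $\bF\cZ=0$. Each $s_v$ is annihilated by some $z^N\chi_i$, so (F1) and (F2) apply.

(c) By Lemma 4, $\cG-\partial W_\mu$ is connected. Hence $\cV\setminus W_\mu=\partial W_\mu$ has at most $q-1$ nodes. The only eigenvector for the eigenvalue $0$ lies in $\cZ$ and is seen at every node. By the PBH test, every set of $m$ nodes must therefore avoid some $W_\mu$. This gives
\[
\binom nm\le N(n-1)\binom{q-1}{m},
\]
and so $1<Nn\,(q/n)^m$.
\epf

Fix $m$, $N$ and $0<\varepsilon<1$, and require $\ell_m\le\varepsilon Nn$ for large $n$. When $k$ is a fixed fraction of $n$, standard isoperimetric bounds give $\sigma_k=\Theta(\sqrt n)$ for square grids and $\sigma_k=\Theta(n)$ for bounded-degree expanders. By parts (a) and (b), maintaining the eigenvalues exactly takes $\Theta(\sqrt n)$ and $\Theta(n)$ actuators, respectively. By Theorem 2(c), $O(\Delta m/\varepsilon)$ actuators suffice if each eigenvalue may move by $\delta\rho$, for any fixed $\delta>0$. Part (c) shows that on a complete graph, maintaining the eigenvalues and the consensus motions requires $\Omega(n^{1-1/m})$ actuators even if only one mode is to be hidden from each adversary.

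\section{Numerical Example}

The following example can be checked by hand and needs no genericity assumption. Consider a DIN on the path $1,2,\dots,11$ with unit weights and $R=\{1,11\}$. The Laplacian eigenvalues are $\theta_j=2-2\cos(j\pi/11)$ for $j=0,\dots,10$. The $22$ eigenvalues of $\bA$ are the roots of the polynomials $z^2+\theta_jz+\theta_j$. The feedback
\[
u_1=-u_{11}=-(s_1-s_{11})-(\dot s_1-\dot s_{11})
\]
closes the path into a ring. It moves each $\theta_j$ with $j$ odd to its neighbor $\theta_{j+1}$. The nonzero Laplacian eigenvalues become $0.317$, $1.169$, $2.285$, $3.310$ and $3.919$, each taken twice. The closed loop reaches consensus and is annihilated by
\[
z^2\prod_{i=1}^5(z^2+\theta_{2i}z+\theta_{2i}).
\]
Hence at least $10$ of the $22$ state dimensions are hidden from each node.

Now take any gain at the same two nodes that maintains all eigenvalues and keeps the consensus motions. An eigenvector associated with $\theta_j\ne0$ satisfies $\xi_{v-1}+\xi_{v+1}=2\cos(j\pi/11)\,\xi_v$ for $2\le v\le10$. If it vanishes at $v_0$, it is a multiple of $\sin(j\pi(v-v_0)/11)$. It then has no other zero, because $11$ is prime. The nonzero eigenvalues are simple and form ten conjugate pairs, so at most ten nodes miss a mode. Some node therefore observes the entire state.

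\section{Conclusions}

In undirected integrator networks with generic weights, a number of actuators independent of the network size can hide most of the state from every set of $m$ nodes. The achievable leakage is governed by packings of connected subgraphs, and its leading term is $mNn/q$ on $(q+1)$-connected graphs when $m\le q$. Maintaining the eigenvalues exactly brings in balanced cutsets, whose size can grow with the network.

Our designs are centralized and require an exact model. They may change the consensus trajectory reached from a given initial state, and we have not bounded the size of the gains. Natural next questions are the leakage achievable with bounded gains and noisy measurements, and the best constant in Corollary 1, which lies between $1$ and $3$.

\section{Appendix}

\noindent\textbf{Algorithm 1: Blocking observability at all locations}

\begin{enumerate}
\item Compute the decomposition $(H,C,W)$ of Lemma 3 for $\lambda=2,3,\dots$, until $|H|$ plus the number of parts of $W$ is at most $q$.
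\item Actuate $H$ and one node in each part of $W$.
\item If $H=\emptyset$, form the pair induced by $(\bA,\bB)$ on $\mathbb{R}^{Nn}/\cZ$. Otherwise, impose (\ref{eq:hubs}) and form the pair of the grounded subnetwork on $W$, in the coordinates $\be_W$. If $W=\emptyset$, stop.
\item Bring this pair to Brunovsk\'y form, with chains of lengths $\kappa_1\ge\kappa_2\ge\cdots$.
\item Choose distinct negative numbers $\mu_1,\dots,\mu_{\kappa_1}$. Assign the characteristic polynomial $\prod_{j\le\kappa_i}(z-\mu_j)$ to the $i$-th chain. The minimal polynomial then has degree $\kappa_1\le3Nb_{q+1}$.
\item Return to the original coordinates to obtain $\bF$. This one gain satisfies (\ref{eq:upper}) for every $m$.
\end{enumerate}

\end{document}
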